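\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{informal}{Informal Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\title{Adaptive Inference on Optimal Policy Values and Other Irregular Functionals via Undominated Set-Valued Rules}
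\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of an optimal treatment policy is not a differentiable functional when treatments can tie. Whitehouse, Chen, Austern and Syrgkanis showed that softmax smoothing still yields an asymptotically linear estimator, provided the temperature lies in a window determined by an unknown margin exponent and an unknown regression error. They asked whether this choice can be made from the data. We determine exactly when such adaptation is possible: one estimator can be asymptotically linear over a family of margin conditions if and only if the family has a common envelope that vanishes at zero, however slowly. The estimator we construct evaluates the largest set-valued treatment rule that no competitor significantly outperforms. It has the same influence function as the correctly tuned softmax estimator and uses a constant number of nuisance fits. It needs neither a polynomial margin nor bounded outcomes, and it adapts to the norm in which treatment contrasts are well estimated. It also succeeds in problems where the softmax estimator fails at every temperature. We show that its accuracy requirement is locally sharp, and we extend the method to expected maxima of general scores.
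\end{abstract}

\section{Introduction}

A hospital or an online platform that considers personalizing its interventions will want to know how well the best personalized rule could do. Let $Z=(X,A,Y)$ consist of covariates, a treatment $A\in[N]$ and an outcome, and let $Q^*_k(x):=\E[Y\mid A=k,X=x]$. Under the usual causal assumptions, the best attainable mean outcome is
\begin{equation}\label{eq:value}
V^*=\E\Big[\max_{k\in[N]}Q^*_k(X)\Big].
\end{equation}
Inference on $V^*$ is delicate because the set $S^*(x):=\arg\max_kQ^*_k(x)$ may contain several treatments. Where it does, a fitted policy chooses among them according to noise, and its de-biased value estimate need not have a limiting influence function.

Whitehouse et al.\ \cite{WCAS} resolve this by replacing the maximum with a softmax at temperature $\beta_n$. Their main result (Theorem~3.3 of their paper) shows that the resulting estimator behaves like an oracle that knows $S^*$ and randomizes uniformly over it. The theorem assumes that the nonzero sub-optimality gaps have density $O(t^{\delta-1})$ near zero, and that
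\[
n^{\frac1{2(1+\delta)}}\ \ll\ \beta_n\ \ll\ n^{-1/2}\|\wh Q-Q^*\|_{2}^{-2}.
\]
The analyst knows neither end of this window, and the authors leave open whether a data-driven choice exists. Moreover, the window is empty when $\delta=1$ unless $Q^*$ is estimated faster than $n^{-3/8}$, even if the regression error is uniformly small.

\subsection{Our Contributions and Overview}

We work with \emph{rules} $S$ that assign a nonempty set of treatments to each $x$. Let $\wh V(S)$ be the doubly robust estimate of the value of randomizing uniformly over $S(X)$. Given a library of rules, we discard $S$ if some competitor $S'$ satisfies
\[
\wh V(S')-\wh V(S)>\frac{\lambda_n}{\sqrt n}\sqrt{\P_n|S(X)\triangle S'(X)|}.
\]
Among the survivors we select the rule $\wh S$ of largest average size, and we report $\wh V_n:=\wh V(\wh S)$. The default library keeps all treatments within $t$ of the fitted best, for every $t\ge0$. The default critical value is $\lambda_n=\log n$.

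\begin{itemize}
\item In Section~\ref{sec:static}, we obtain the conclusion of \cite[Theorem~3.3]{WCAS} under weaker conditions, with no knowledge of the margin or of the regression error.
\begin{informal}
Let $m(t)$ be the probability that some gap lies in $(0,t]$, and suppose $m(t)=o(\log^{-2}(1/t))$. Let $e(x)$ be the error of the fitted treatment contrasts. If
\[
\inf_{t>0}\big\{t\,m(2t)+\E_X[e\,\1\{e>t\}]\big\}=o_\P(n^{-1/2})
\]
and the usual doubly robust conditions hold, then the default estimator is asymptotically linear with the influence function of the oracle.
\end{informal}
The condition holds whenever the softmax window is nonempty. For $\delta=1$ it also holds under a sup-norm rate of $o(n^{-1/4})$, for which the softmax estimator can fail at every temperature (Proposition~\ref{prop:separation}). With a richer library, no rate for the contrasts is needed if the regions of optimality are simple (Corollary~\ref{cor:vc}).
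\item In Section~\ref{sec:irregular}, we prove a finite-sample oracle inequality for expected maxima of general scores. The asymptotic linearity results are all derived from it.
\item In Section~\ref{sec:limits}, we characterize the limits of adaptation. A slower $\lambda_n$ replaces $\log^{-2}(1/t)$ by any prescribed function that vanishes at zero. Without some such envelope, \emph{no} procedure adapts (Theorem~\ref{thm:dichotomy}). We also show that the accuracy required in each $L^q$ norm, $1\le q<\infty$, is necessary, whatever the margin function (Proposition~\ref{prop:local}).
\end{itemize}

The analysis rests on two observations. First, the rule that maximizes $\wh V(S)$ minus a multiple of its distance to the unknown $S^*$ always survives, by the triangle inequality. Hence some survivor is close to $S^*$. Second, wrongly including a treatment lowers the value and can be detected, whereas wrongly omitting a tied treatment cannot. Choosing the largest survivor bounds the omissions by the inclusions. Neither step requires a smoothing bias to be estimated.

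\subsection{Related Work}

\paragraph{Inference on Optimal Policy Values:}
The closest work is \cite{WCAS}, from which we take the problem, the limiting influence function and the general class of functionals. Wei \cite{Wei} and Lu et al.\ \cite{Lu} use softmax smoothing in finite Markov decision processes. Xu and Guo \cite{XG} smooth an estimated rule so as to minimize variance within a class of asymptotically linear estimators. Semenova \cite{Sem} obtains asymptotic linearity when the maximizer is unique.

The sequential estimator of Luedtke and van der Laan \cite{LvdL} and the subagging estimator of Shi et al.\ \cite{Shi} allow ties and need no temperature. The former has been extended to adaptive experiments and restricted policy classes in \cite{WBS}. Sequential estimators ask only that the learned policies have small expected regret, and in that respect they assume less than we do. Their conclusion is a studentized limit, in general without a fixed influence function, and greedy policies forgo the variance reduction available from averaging over ties (Remark~\ref{rmk:weights}). The exponents in Corollary~\ref{cor:rates}(ii) are familiar from regret bounds for plug-in rules \cite{AT,LvdL}. Our contribution is that they suffice for asymptotic linearity under ties, for a single estimator that does not know them. To our knowledge, the oracle inequality and the characterization of adaptivity are also new.

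\paragraph{Adaptive Estimation and Set-Valued Rules:}
Selection by pairwise comparisons is due to Lepski \cite{Lep}, and Tsybakov \cite{Tsy} used such comparisons to adapt to the margin in classification. Our first observation above is the argument behind Ekeland's variational principle \cite{Eke}. Bibaut and van der Laan \cite{BvdL} select smoothing levels for non-regular parameters, with emphasis on rates slower than root-$n$. Slowly diverging critical values are standard in moment selection \cite{AS}. Set-valued rules are studied as recommendations in \cite{LLF,FV}, whereas we use them as a device for inference.

\paragraph{Impossibility Results:}
Hirano and Porter \cite{HP} rule out regular estimation at ties. We combine their local shift phenomenon with a diagonal construction of the kind used for slow-rate theorems \cite{Dev}, which produces failure at one fixed law. Proposition~\ref{prop:local} follows the structure-agnostic viewpoint of \cite{BKW}.

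\subsection{Notation}

The number of treatments $N\ge2$ is fixed, and $\P_n$ is the empirical measure of i.i.d.\ observations $Z_1,\dots,Z_n\sim P$. Fitted functions and libraries are built from independent auxiliary data. The expectations $\E_X,\E_Z$ and the norms $\|\cdot\|_q$ integrate over a fresh observation with the fits held fixed. We write $\triangle$ for symmetric difference. Selections and infima over libraries are assumed measurable, as can be arranged for countable libraries and threshold rules.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

\subsection{Assumptions and the Softmax Benchmark}

\begin{assumption}\label{ass:static}
We have $Y=Y(A)$, and each potential outcome $Y(k)$ is independent of $A$ given $X$. For constants $\eta,G>0$, we have $p^*_k(x):=\P(A=k\mid X=x)\ge\eta$ and $\E[Y^2\mid A,X]\le G^2$.
\end{assumption}

This assumption identifies the optimal value as \eqref{eq:value}. The oracle influence function is
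\begin{equation}\label{eq:rho}
\rho_V(Z):=\max_kQ^*_k(X)+\frac1{|S^*(X)|}\sum_{k\in S^*(X)}\frac{\1\{A=k\}}{p^*_k(X)}\{Y-Q^*_k(X)\}-V^*.
\end{equation}
It is the efficient influence function when ties have probability zero \cite{LvdL,WCAS}.

We record the benchmark precisely. Let $\sm^\beta(u):=\sum_ku_ke^{\beta u_k}/\sum_ke^{\beta u_k}$ and $\alpha^\beta_k(a,x):=\partial_k\sm^\beta(Q^*(x))\1\{a=k\}/p^*_k(x)$. The softmax estimator is
\[
\wh V^{\sm}_\beta:=\P_n\Big[\sm^\beta(\wh Q(X))+\sum_k\wh\alpha_k(A,X)\{Y-\wh Q_A(X)\}\Big].
\]
The \emph{plug-in representer} $\wh\alpha$ substitutes fits $(\wh Q,\wh p)$ into $\alpha^\beta$. By the \emph{softmax conditions} we mean the following. The outcome, the nuisances and their estimates are uniformly bounded. Each gap $\Delta_k:=\max_\ell Q^*_\ell-Q^*_k$ has density $O(t^{\delta-1})$ on an interval $(0,c)$. Finally, with $r_n:=\|\wh Q-Q^*\|_2$ and $s_n:=\|\wh\alpha-\alpha^{\beta_n}\|_2$,
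\begin{equation}\label{eq:softmax}
\beta_n^{-(1+\delta)}+\beta_nr_n^2+r_ns_n=o_\P(n^{-1/2}),\qquad s_n=o_\P(1).
\end{equation}
Theorem~3.3 of \cite{WCAS} states that these conditions imply $\wh V^{\sm}_{\beta_n}-V^*=\P_n\rho_V+o_\P(n^{-1/2})$.

\subsection{Margin Functions and Threshold Rules}\label{sec:margin}

Let $\Delta(x)$ be the smallest positive gap at $x$, with $\Delta(x)=\infty$ if all treatments tie. The \emph{margin function} is $m(t)=m_P(t):=\P(\Delta(X)\le t)$. It ignores exact ties, so $m(t)\to0$ as $t\downarrow0$ under every law.

A \emph{ranking} is a function $f:\mathcal X\to\R^N$, such as $\wh Q$ or the output of a treatment effect learner. Its contrast error and its threshold rules are
\[
e_f:=\max_{k,\ell}\{(f_k-f_\ell)-(Q^*_k-Q^*_\ell)\},\qquad S_{f,t}(x):=\{k:f_k(x)\ge\max_\ell f_\ell(x)-t\}.
\]
We measure the quality of a rule by $R(S):=\E_X\max_{k\in S(X)}\Delta_k(X)$ and $D(S):=(\E_X|S(X)\triangle S^*(X)|)^{1/2}$. Define
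\[
\Omega(f):=\inf_{t>0}\big\{t\,m(2t)+\E_X[e_f\1\{e_f>t\}]\big\},\qquad
\Lambda(\kappa):=\inf_{t>0}\big\{t\,m(2t)+\kappa^2/t\big\}.
\]
The first quantity is the cost of an imperfect ranking. The second will be the cost of selecting a rule from noisy data. The next lemma, proved in Appendix~\ref{app:rules}, shows that some threshold balances both.

\begin{lemma}\label{lem:path}
For every ranking $f$ and every $\kappa>0$,
\[
\inf_{t>0}\{R(S_{f,t})+\kappa D(S_{f,t})\}\le2N\{\Omega(f)+\Lambda(\kappa)\}.
\]
\end{lemma}

\section{Inference on the Value of the Optimal Treatment Policy}\label{sec:static}

We start from the doubly robust scores and their conditional biases,
\[
\wh\Gamma_k(Z):=\wh Q_k(X)+\frac{\1\{A=k\}}{\wh p_k(X)}\{Y-\wh Q_k(X)\},\qquad
b_k:=\E_Z[\wh\Gamma_k\mid X]-Q^*_k=\Big(1-\frac{p^*_k}{\wh p_k}\Big)(\wh Q_k-Q^*_k).
\]
For rules $S,S'$, let $\wh\Gamma_S:=|S(X)|^{-1}\sum_{k\in S(X)}\wh\Gamma_k$, $\wh V(S):=\P_n\wh\Gamma_S$ and $d(S,S'):=(\P_n|S\triangle S'|)^{1/2}$.

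\begin{definition}\label{def:estimator}
Fix a library $\cS$ of rules and $\lambda_n\ge1$, and put $\kappa_n:=\lambda_n/\sqrt n$. A rule $S\in\cS$ is \emph{undominated} if
\[
\wh V(S')-\wh V(S)\le\kappa_n\,d(S,S')\quad\text{for all }S'\in\cS.
\]
Let $\wh S$ maximize $\P_n|S(X)|$ over the undominated rules. Set $\wh V_n:=\wh V(\wh S)$ and $\wh\Sigma_n:=\P_n(\wh\Gamma_{\wh S}-\wh V_n)^2$.
\end{definition}

Only finitely many rules differ on the sample, and any maximizer of $\wh V$ is undominated, so $\wh S$ exists. One ranking generates at most $nN$ distinct threshold rules on the sample, and comparing them involves no refitting.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:static} hold, where $P$ may depend on $n$ but $\eta$ and $G$ do not. Let $\cS$ consist of the threshold rules of a fixed number of fitted rankings $\wh f^{(1)},\dots,\wh f^{(L)}$. Assume:
\begin{enumerate}
\item \textit{(Bounded Fits)} $|\wh Q_k|\le G$ and $\eta\le\wh p_k\le1$ for all $k$.
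\item \textit{(Nuisance Convergence)} For all $k$, $\|\wh Q_k-Q^*_k\|_2+\|(\wh p_k-p^*_k)\1\{k\in S^*\}\|_2=o_\P(1)$, and
\begin{equation}\label{eq:B}
B_n:=\sum_k\E_X\big[|b_k|\,\1\{2|b_k|>\Delta_k\}\big]=o_\P(n^{-1/2}).
\end{equation}
\item \textit{(One Good Ranking)} $\min_l\Omega(\wh f^{(l)})=o_\P(n^{-1/2})$.
\item \textit{(Slowly Growing Critical Value)} $\lambda_n\to\infty$ and $\Lambda(\kappa_n)=o(n^{-1/2})$.
\end{enumerate}
Then
\[
\sqrt n(\wh V_n-V^*)=\frac1{\sqrt n}\sum_{i=1}^n\rho_V(Z_i)+o_\P(1).
\]
Suppose also that $\liminf_n\Var[\rho_V]>0$ and that $Y^2$ is uniformly integrable, the latter being automatic for fixed $P$. Then $\sqrt n\,\wh\Sigma_n^{-1/2}(\wh V_n-V^*)\Rightarrow\mathcal N(0,1)$, so $\wh V_n\pm z_{1-\epsilon/2}(\wh\Sigma_n/n)^{1/2}$ has asymptotic coverage $1-\epsilon$.
\end{theorem}

By the Cauchy--Schwarz inequality, \eqref{eq:B} follows from the usual product rate $\|\wh p-p^*\|_2\|\wh Q-Q^*\|_2=o_\P(n^{-1/2})$ of \cite{DML}. It holds trivially when the propensity is known. Condition~3 concerns only contrasts, so the baseline outcome need not be estimated quickly. Since $P$ may vary with $n$, coverage is uniform over any class on which the conditions hold uniformly. The full proof is in Appendix~\ref{app:static}.

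\begin{proof}[Proof Sketch for Theorem~\ref{thm:main}]
With high probability, the noise in $\wh V(S)-\wh V(S^*)$ is at most about $\kappa_nd(S,S^*)/2$ for all $S\in\cS$. The maximizer of $\wh V(S)-\kappa_nd(S,S^*)$ is then close to $S^*$, and it is undominated. As $\wh S$ is at least as large, $d(\wh S,S^*)^2$ is essentially bounded by twice the average number of sub-optimal treatments in $\wh S$. The margin function bounds that number in terms of the regret of $\wh S$. Because $\wh S$ is undominated, its regret is in turn bounded in terms of $\kappa_nd(\wh S,S^*)$. Solving the resulting quadratic inequality gives $\wh V_n=\wh V(S^*)+o_\P(n^{-1/2})$.
\end{proof}

The next result makes the conditions concrete for the default critical value.

\begin{corollary}\label{cor:rates}
Let $P$ be fixed and $\lambda_n=\log n$.
\begin{enumerate}
\item[(i)] Condition 4 holds if $m(t)=o(\log^{-2}(1/t))$ as $t\downarrow0$.
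\item[(ii)] If $m(t)=O(t^\delta)$ for some $\delta>0$, then Condition 3 holds provided that, for some $l$ and some $q\in[1,\infty]$,
\[
\|e_{\wh f^{(l)}}\|_q=o_\P\Big(n^{-\frac{1+\delta/q}{2(1+\delta)}}\Big).
\]
\item[(iii)] Suppose the softmax conditions hold for some $\delta>0$ and some $\beta_n=O(\sqrt n)$, with a plug-in representer in which $\eta\le\wh p_k\le1$. Then Conditions 1--4 hold for the same $(\wh Q,\wh p)$ and the ranking $\wh Q$. For any other representer, they hold with a fit $\wh p$ recovered from $\wh\alpha$.
\end{enumerate}
\end{corollary}

The restriction $\beta_n=O(\sqrt n)$ excludes only temperatures for which \eqref{eq:softmax} demands a faster than parametric regression rate.

\begin{rmk}[Choosing the temperature]
One can also tune the softmax estimator itself. Using plug-in representers, let $\wh\beta$ minimize $|\wh V^{\sm}_\beta-\wh V_n|$ to within $1/n$. In the setting of (iii), $|\wh V^{\sm}_{\wh\beta}-\wh V_n|\le|\wh V^{\sm}_{\beta_n}-\wh V_n|+1/n=o_\P(n^{-1/2})$. Thus $\wh V^{\sm}_{\wh\beta}$ has influence function $\rho_V$.
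\end{rmk}

For $\delta=1$, part (ii) asks for $o(n^{-3/8})$ in $L^2$, or $o(n^{-5/16})$ in $L^4$, or $o(n^{-1/4})$ in $L^\infty$. The softmax estimator cannot exploit the last of these.

\begin{prop}\label{prop:separation}
Let $N=2$, $X\sim\mathrm{Unif}[-1,1]$, $p^*_k=\wh p_k=1/2$ and $Y\in\{-1,1\}$. Let $Q^*_1=\wh Q_1=0$, $Q^*_2(x)=\max\{x,0\}/2$ and $\wh Q_2=Q^*_2+r_n\1\{x\le0\}$, where $r_n=n^{-c}$ and $1/4<c\le3/8$. The default estimator $\wh V_n$ is asymptotically linear with influence function $\rho_V$. There is no sequence $\beta_n>0$ for which the same is true of the plug-in softmax estimator.
\end{prop}

\subsection{Inference Under Restrictions on the Optimal Rule}

The library need not come from a regression. This helps when $Q^*$ is hard to learn but the regions of optimality are simple, for instance the cells of a small tree.

\begin{corollary}\label{cor:vc}
Let Assumption~\ref{ass:static} and Conditions 1--2 hold, with $|Y|\le G$ and $m(t)\le Ct^\delta$. Let $\mathcal C_n$ be a class of sets of VC dimension $v_n\ge1$, where $v_n\log^2n=o(n^{\delta/(2+2\delta)})$. Add to $\cS$ every rule such that $\{x:k\in S(x)\}\in\mathcal C_n$ for all $k$, and take $\lambda_n=\sqrt{v_n}\log n$. The conclusions of Theorem~\ref{thm:main} hold if either Condition 3 holds or $S^*\in\cS$.
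\end{corollary}

In a randomized trial with $S^*\in\cS$, mere consistency of $\wh Q$ therefore suffices.

\section{Undominated Rules for Irregular Functionals}\label{sec:irregular}

Now let $V^*=\E[\max_k\psi_k(X)]$ for arbitrary integrable functions $\psi_k$. Define $S^*$, $\Delta_k$ and the objects of Section~\ref{sec:margin} with $\psi_k$ in place of $Q^*_k$. Given fitted scores $\wh\Gamma_k$, write
\[
\wh\Gamma_k(Z)=\psi_k(X)+b_k(X)+\xi_k(Z),\qquad\E_Z[\xi_k\mid X]=0,
\]
and define $B_n$ by the formula in \eqref{eq:B}. We also allow fitted tie-breaking weights $\wh w_k(x)\in[1,\bar w]$. Put
\[
\pi^S_k:=\frac{\wh w_k\1\{k\in S\}}{\sum_{\ell\in S}\wh w_\ell},\qquad\wh\Gamma_S:=\sum_k\pi^S_k\wh\Gamma_k,
\]
and apply Definition~\ref{def:estimator}. Section~\ref{sec:static} is the case $\bar w=1$. A \emph{chain} is a family of rules that is totally ordered by pointwise inclusion, such as the threshold rules of one ranking.

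\begin{assumption}\label{ass:library}
One of the following holds, and $\gamma_n$ is defined accordingly.
\begin{enumerate}
\item[(a)] $\cS$ is a union of $L$ chains and $\E_Z[\xi_k^2\mid X]\le\sigma^2$ for all $k$. Put $\gamma_n:=384LN^3\sigma^2/\lambda_n$.
\item[(b)] $\cS$ has at most $M_n$ distinct restrictions to any $n$ points, and $|\xi_k|\le\sigma$ for all $k$. Put $\gamma_n:=2M_n\exp\{-\lambda_n^2/(32\sigma^2)\}$.
\end{enumerate}
\end{assumption}

The following bound compares $\wh V_n$ with the oracle that knows $S^*$. It makes no assumption on the margin or on convergence rates. Proofs for this section are in Appendix~\ref{app:irregular}.

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{ass:library} hold, and put $\mathcal A_n:=\inf_{S\in\cS}\{R(S)+\kappa_nD(S)\}$. For any $\epsilon\in(0,1)$, with probability at least $1-\gamma_n-\epsilon$ given the auxiliary data,
\[
|\wh V_n-\wh V(S^*)|+\kappa_nd(\wh S,S^*)\le\frac{10N\bar w}{\epsilon}\Big\{\mathcal A_n+\Lambda(\kappa_n)+B_n+\kappa_ne^{-\lambda_n}\Big\}.
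\]
\end{theorem}

\begin{corollary}\label{cor:general}
Let Assumption~\ref{ass:library} hold with $\bar w$ fixed and $P$ possibly depending on $n$. Suppose $\lambda_n\to\infty$, $\gamma_n\to0$ and $\mathcal A_n+\Lambda(\kappa_n)+B_n=o_\P(n^{-1/2})$. Suppose $\|\wh\Gamma_{S^*}-\Psi^*\|_2=o_\P(1)$ for a non-random function $\Psi^*$ with mean $V^*$. Then $\wh V_n=\P_n\Psi^*+o_\P(n^{-1/2})$.

Suppose further that $\liminf_n\Var[\Psi^*]>0$ and that $|\Psi^*|,|\wh\Gamma_k|\le F$ for a non-random function $F$ with $F^2$ uniformly integrable. Then $\sqrt n\,\wh\Sigma_n^{-1/2}(\wh V_n-V^*)\Rightarrow\mathcal N(0,1)$.
\end{corollary}

To cross-fit, run the procedure on each of a fixed number of equal folds, with fits from the other folds, and average the results. The linear expansions add up to the full-sample expansion.

\begin{rmk}[Variance]\label{rmk:weights}
In the policy problem, suppose $v_k(x):=\Var[Y\mid A=k,X=x]$ is bounded away from zero and the weights converge in $L^2$ to $w_k\propto p^*_k/v_k$. The limiting variance is then
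\[
\Var\big[\max_kQ^*_k\big]+\E\Big[\Big(\sum_{k\in S^*}p^*_k/v_k\Big)^{-1}\Big].
\]
Evaluating a deterministic optimal policy keeps only one term of the inner sum. Its variance is strictly larger whenever ties have positive probability. Choosing the tie-breaking rule to reduce variance is the idea pursued in \cite{XG}.
\end{rmk}

\subsection{An Application to Affine Scores}

Consider the setting of \cite[Section~4]{WCAS}, which includes conditional Balke and Pearl bounds and $L^1$ calibration error. There $X\subset W\subset Z$, $g^*_k(W)=\E[U_k\mid W]$, and $\psi_k=\psi_k(\cdot\,;g^*_k)$, where
\[
\psi_k(X;g)-\psi_k(X;g^*_k)=\E[\zeta^*_k(W)^\top(g-g^*_k)(W)\mid X].
\]
Take $\wh\Gamma_k:=\psi_k(X;\wh g_k)+\wh\zeta_k^\top(U_k-\wh g_k)$, uniform weights, and the library of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:affine}
Let $U_k,\psi_k,\zeta^*_k,\wh\zeta_k,\wh g_k$ be uniformly bounded. Suppose $\|\wh g_k-g^*_k\|_2$ and $\|\wh\zeta_k-\zeta^*_k\|_2$ are $o_\P(1)$ with product $o_\P(n^{-1/2})$. Under Conditions 3--4 of Theorem~\ref{thm:main}, Corollary~\ref{cor:general} applies with
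\[
\Psi^*=\max_k\psi_k+|S^*|^{-1}\sum_{k\in S^*}\zeta_k^{*\top}(U_k-g^*_k).
\]
\end{corollary}

This is the limiting score of \cite[Theorem~4.2]{WCAS}, now obtained adaptively.

\section{The Limits of Adaptation}\label{sec:limits}

We return to the policy problem and ask whether Conditions 3 and 4 can be weakened. Proofs are in Appendix~\ref{app:limits}.

\subsection{Which Margin Conditions Admit Adaptation}

A \emph{gauge} is a nondecreasing function $\omega:(0,\infty)\to[0,1]$ with $\omega(0+)=0$. Write $\omega\preceq\omega'$ if $\omega(t)\le\omega'(t)$ for all sufficiently small $t$. For a nonempty family $\cM$ of gauges, let $\cP(\cM)$ contain the laws that satisfy Assumption~\ref{ass:static} for some $\eta,G$ and have $m_P\preceq\omega$ for some $\omega\in\cM$. An \emph{envelope} of $\cM$ is a gauge $\bar\omega$ such that $\omega\preceq\bar\omega$ for all $\omega\in\cM$.

A \emph{procedure} is any sequence of statistics $T_n$ computed from the sample and the fits $(\wh Q,\wh p)$. A sequence of fits is \emph{admissible} at a fixed law $P$ if it satisfies Conditions 1--3 with the single ranking $\wh Q$. A procedure \emph{succeeds} at $P$ if there is a mean-zero $\rho_P\in L^2(P)$ such that $T_n-V^*=\P_n\rho_P+o_\P(n^{-1/2})$ for every admissible sequence. We do not require $\rho_P=\rho_V$.

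\begin{theorem}\label{thm:dichotomy}
Let $\mathcal X$ be an infinite Borel subset of a Euclidean space. Some procedure succeeds at every law in $\cP(\cM)$ if and only if $\cM$ has an envelope. More precisely:
\begin{enumerate}
\item[(i)] If $\bar\omega$ is an envelope, then $\wh V_n$ with $\lambda_n=\min\{n^{1/12},\bar\omega(2n^{-1/4})^{-1/4}\}$ succeeds on $\cP(\cM)$, with $\rho_P=\rho_V$.
\item[(ii)] Suppose there is no envelope, and let $T_n$ succeed at every law whose margin function is zero near the origin. Then there are a fixed $P\in\cP(\cM)$ and admissible fits, with $\wh p=p^*$ and $\max_k\|\wh Q_k-Q^*_k\|_\infty\le n^{-2}$, for which $\sqrt n(T_n-V^*)$ is not bounded in probability.
\end{enumerate}
\end{theorem}

The family of all polynomial gauges has an envelope. The family of all gauges has none, since $\min\{1,\sqrt{\bar\omega(t)+t}\}$ exceeds $\bar\omega(t)$ near zero. Hence no procedure works at every law, and a restriction such as Condition~4 is unavoidable.

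\subsection{How Accurate the Ranking Must Be}

Fix $q\in[1,\infty)$. If $\|e_f\|_q\le r$, then
\[
\Omega(f)\le\Omega_q(r):=\inf_{t>0}\{t\,m(2t)+r^qt^{1-q}\}.
\]
Let $P$ be any law satisfying Assumption~\ref{ass:static} with $Y\in\{-1,1\}$, $|Q^*_k|\le1/2$, atomless $P_X$ and $m(1/4)>0$. Let $\mathcal U(r)$ contain the laws $P'$ with the same outcome space and the same distribution of $(X,A)$ such that $m_{P'}\le m_P$ and $\|\sum_k|Q'_k-Q^*_k|\|_q\le r$. For each of them, the regression $Q^*$ of $P$ is a fit with $L^q$ contrast error at most $r$.

\begin{prop}\label{prop:local}
Let $0<r\le m(1/4)^{1/q}/8$. For every $n$ and every event $\mathcal E$ determined by the sample,
\[
\sup\Big\{(P')^n(\mathcal E):P'\in\mathcal U(r),\ V^*(P')\ge V^*(P)+\tfrac12\,4^{-q}\Omega_q(r)\Big\}\ge P^n(\mathcal E).
\]
\end{prop}

To interpret this, let $r_n\to0$ and supply the fits $(Q^*,p^*)$ of $P$. If $\sqrt n\,\Omega_q(r_n)\to0$ and Condition~4 holds at $P$, then Theorem~\ref{thm:main} applies uniformly over $\mathcal U(r_n)$. Suppose instead that $\limsup_n\sqrt n\,\Omega_q(r_n)>0$, and let $\sqrt n(T_n-V^*)$ have a nondegenerate centered normal limit at $P$. Taking $\mathcal E=\{T_n<V^*(P)+\frac124^{-q}\Omega_q(r_n)\}$ gives
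\[
\limsup_n\sup_{P'\in\mathcal U(r_n)}(P')^n\big(T_n<V^*(P')\big)>1/2.
\]
So no estimator has such a limit uniformly over $\mathcal U(r_n)$, even with knowledge of $m$, $q$ and $r_n$.

\section{Conclusion}

The largest undominated rule reproduces the oracle that knows which treatments tie. It does so under a locally sharp accuracy condition, and over every family of margin conditions for which adaptation is possible.

Our results are theoretical and concern a single treatment stage. In dynamic regimes, the rule selected at a later stage changes the regression target at an earlier one, so the argument does not carry over directly. The theory also permits a wide range of critical values, and we have not studied which perform best in small samples.

\appendix

\section{Properties of Set-Valued Rules}\label{app:rules}

We work in the setting of Section~\ref{sec:irregular} and drop the subscript $n$ from $\kappa$ and $\lambda$. Write
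\[
d(S):=d(S,S^*),\qquad R_n(S):=\P_n\sum_k\pi^S_k\Delta_k,\qquad m_n(t):=\P_n\1\{\Delta\le t\}.
\]
The function $d(\cdot,\cdot)$ is the square root of a pseudometric, so it obeys the triangle inequality.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Put $e:=e_f$ and $\Omega_t:=t\,m(2t)+\E_X[e\1\{e>t\}]$. Every $k\in S_{f,t}$ has $\Delta_k\le t+e$, and $S^*\subset S_{f,t}$ wherever $e\le t$. Hence $S_{f,t}=S^*$ on $\{e\le t,\ \Delta>2t\}$, and
\[
\max_{k\in S_{f,t}}\Delta_k\le2t\,\1\{\Delta\le2t\}+2e\,\1\{e>t\}.
\]
It follows that $R(S_{f,t})\le2\Omega_t$ and $D(S_{f,t})^2\le N\{m(2t)+P_X(e>t)\}\le N\Omega_t/t$. Therefore $\kappa D(S_{f,t})\le(N\Omega_t+\kappa^2/t)/2$, and since $N\ge2$,
\[
R(S_{f,t})+\kappa D(S_{f,t})\le2N(\Omega_t+\kappa^2/t).
\]
For $t=\max\{t_1,t_2\}$ we have $\Omega_t+\kappa^2/t\le\Omega_{t_1}+t_2m(2t_2)+\kappa^2/t_2$. Take the infimum over $t_1$ and $t_2$.
\end{proof}

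The next lemma is deterministic and is the core of the argument.

\begin{lemma}\label{lem:select}
Suppose that, for some $\nu\ge0$ and all $S\in\cS$,
\begin{equation}\label{eq:sandwich}
\big|\wh V(S)-\wh V(S^*)+R_n(S)\big|\le\tfrac12R_n(S)+\tfrac\kappa2d(S)+\nu.
\end{equation}
Fix $S^\circ\in\cS$ and $t>0$. Put $K:=N\bar w$, $J:=R_n(S^\circ)+\kappa d(S^\circ)+\nu$ and $H:=t\,m_n(2t)+\kappa^2/t$. Then
\[
|\wh V(\wh S)-\wh V(S^*)|+\kappa d(\wh S)\le10J+8KH.
\]
\end{lemma}

\begin{proof}
Let $\Phi(S):=\wh V(S)-\wh V(S^*)-\kappa d(S)$ and $y:=\kappa d(\wh S)$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:phi}
\Phi(S^\circ)\ge-\tfrac32R_n(S^\circ)-\tfrac32\kappa d(S^\circ)-\nu\ge\nu-2J.
\end{equation}

\emph{Step 1: some undominated rule is close to $S^*$.} Let $\wt S$ maximize $\Phi$ over $\cS$. For every $S\in\cS$,
\[
\wh V(S)-\wh V(\wt S)\le\kappa\{d(S)-d(\wt S)\}\le\kappa d(S,\wt S),
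\]
so $\wt S$ is undominated. Also $\Phi(\wt S)\le\nu-\kappa d(\wt S)/2$ by \eqref{eq:sandwich}. Comparing with \eqref{eq:phi} gives $\kappa d(\wt S)\le4J$.

\emph{Step 2: the selected rule has small regret.} Since $\wh S$ is undominated, $\wh V(\wh S)\ge\wh V(S^\circ)-\kappa d(S^\circ)-y$. Together with \eqref{eq:phi} and \eqref{eq:sandwich}, this gives
\begin{equation}\label{eq:two}
\nu-2J-y\le\wh V(\wh S)-\wh V(S^*)\le-\tfrac12R_n(\wh S)+\tfrac y2+\nu.
\end{equation}
In particular, $R_n(\wh S)\le4J+3y$.

\emph{Step 3: inclusions control omissions.} At each $x$,
\[
|\wh S\triangle S^*|=2|\wh S\setminus S^*|+|S^*|-|\wh S|.
\]
By Step 1 and the maximality of $\wh S$, we have $\P_n(|S^*|-|\wh S|)\le\P_n(|S^*|-|\wt S|)\le d(\wt S)^2$. Each $k\in\wh S$ has $\pi^{\wh S}_k\ge1/K$, so
\[
|\wh S\setminus S^*|\le K\1\{\Delta\le2t\}+\frac K{2t}\sum_k\pi^{\wh S}_k\Delta_k.
\]
Hence $d(\wh S)^2\le d(\wt S)^2+2Km_n(2t)+KR_n(\wh S)/t$.

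\emph{Step 4: conclusion.} Multiply the last inequality by $\kappa^2$. Since $\kappa^2m_n(2t)\le H^2/4$ and $\kappa^2/t\le H$,
\[
y^2\le16J^2+\tfrac12KH^2+KH(4J+3y)\le(4J+KH)^2+3KHy.
\]
Thus $y\le4J+4KH$. Finally, \eqref{eq:two} and $\nu\le J$ give $|\wh V(\wh S)-\wh V(S^*)|\le y+2J$. The claim follows.
\end{proof}

We now control the noise. Put $\Xi(S):=\P_n\langle\pi^S-\pi^{S^*},\xi\rangle$.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass:library}, with probability at least $1-\gamma_n$ given the auxiliary data and $X_1,\dots,X_n$,
\[
|\Xi(S)|\le\tfrac\kappa2d(S)+\kappa e^{-\lambda}\quad\text{for all }S\in\cS.
\]
\end{lemma}

\begin{proof}
After conditioning, the vectors $\xi(Z_i)$ are independent and centered, and all weights and distances are fixed.

In case (b), $n\Xi(S)$ is a sum of at most $nd(S)^2$ nonzero terms, each bounded by $2\sigma$. Hoeffding's inequality gives $\P(|\Xi(S)|>\kappa d(S)/2)\le2\exp\{-\lambda^2/(32\sigma^2)\}$. A union bound finishes this case.

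In case (a), fix a chain and list its restrictions to the sample as $S_1\subset\dots\subset S_T$. Let $u_0$ minimize $d(S_u)$, so that $d(S_u,S_{u_0})\le2d(S_u)$ for all $u$. As $u$ increases from $u_0$, each set $S_u(X_i)$ changes at most $N-1$ times. For each $j\le N-1$, order the units that have a $j$th change by the index at which it occurs, breaking ties by $i$. Assign to unit $i$ the inner product of $\xi(Z_i)$ with the corresponding change in $\pi^{S_u}(X_i)$. The partial sums form a walk with at most $n$ independent centered increments. Two probability vectors differ by at most $2$ in $\ell_1$, so each increment has variance at most $4\sigma^2$.

Construct $N-1$ further walks in the same way for $u$ decreasing from $u_0$. Construct one more from the terms of $n\Xi(S_{u_0})$ with $S_{u_0}(X_i)\ne S^*(X_i)$. By telescoping, each $n\Xi(S_u)$ is a sum of at most $N$ values of these walks. Each value is taken at a step number no larger than
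\[
\max\{nd(S_u,S_{u_0})^2,\ nd(S_{u_0})^2\}\le4nd(S_u)^2.
\]

The H\'ajek--R\'enyi inequality \cite{HR} states that a walk $(\mathsf W_l)$ with independent centered increments of variance at most $v$ satisfies $\P(\exists\,l\le n:|\mathsf W_l|>c_l)\le v\sum_{l=1}^nc_l^{-2}$ for positive nondecreasing $(c_l)$. Take $c_l:=\frac\lambda{4N}(l+ne^{-2\lambda})^{1/2}$. Since
\[
\sum_{l=1}^n(l+ne^{-2\lambda})^{-1}\le\log(1+e^{2\lambda})\le3\lambda,
\]
each walk crosses this boundary with probability at most $192N^2\sigma^2/\lambda$. There are at most $2NL$ walks in total. If none crosses, then every $S\in\cS$ satisfies
\[
n|\Xi(S)|\le\tfrac\lambda4\{4nd(S)^2+ne^{-2\lambda}\}^{1/2}\le n\{\tfrac\kappa2d(S)+\kappa e^{-\lambda}\}.\qedhere
\]
\end{proof}

\section{Proofs from Section~\ref{sec:static}}\label{app:static}

These proofs use Corollary~\ref{cor:general}, which is proved independently in Appendix~\ref{app:irregular}.

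\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:library}(a) holds with $\sigma=2G/\eta$, so $\gamma_n\to0$. Lemma~\ref{lem:path} and Conditions 2--4 give $\mathcal A_n+\Lambda(\kappa_n)+B_n=o_\P(n^{-1/2})$. Let $\Gamma_k$ be the score with the true nuisances. Then
\[
\wh\Gamma_k-\Gamma_k=\Big(1-\frac{\1\{A=k\}}{\wh p_k}\Big)(\wh Q_k-Q^*_k)+\1\{A=k\}\Big(\frac1{\wh p_k}-\frac1{p^*_k}\Big)(Y-Q^*_k).
\]
Conditions 1--2 and the conditional moment bound on $Y$ give $\|(\wh\Gamma_k-\Gamma_k)\1\{k\in S^*\}\|_2=o_\P(1)$. Hence $\|\wh\Gamma_{S^*}-\Psi^*\|_2=o_\P(1)$ for $\Psi^*=\rho_V+V^*$. Apply Corollary~\ref{cor:general} with $F=G+(|Y|+G)/\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(i) For any $C>0$, take $t=Cn^{-1/2}\log^2n$. Then $\sqrt n\Lambda(\kappa_n)\le C\,m(2t)\log^2n+1/C\to1/C$. Let $C\to\infty$.

(ii) Let $r=\|e_f\|_q$, and note that $\Omega(f)=0$ if $r=0$. For $q<\infty$, use $\E_X[e_f\1\{e_f>t\}]\le r^qt^{1-q}$ with $t=r^{q/(q+\delta)}$. For $q=\infty$, take $t=r$. In both cases $\Omega(f)\lesssim r^{(1+\delta)/(1+\delta/q)}$.

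(iii) The density bound gives $m(t)\lesssim t^\delta$, so Condition 4 follows from (i). Taking $t=1/\beta_n$ gives $\Omega(\wh Q)\lesssim\beta_n^{-(1+\delta)}+\beta_nr_n^2$, which yields Condition 3.

Put $a_k:=\partial_k\sm^{\beta_n}(Q^*)$ and $\wh a_k:=\partial_k\sm^{\beta_n}(\wh Q)$. From
\[
\partial_k\sm^\beta(u)=\frac{e^{\beta u_k}}{\sum_\ell e^{\beta u_\ell}}\big[1+\beta\{u_k-\sm^\beta(u)\}\big]
\]
we get $a_k\ge1/N$ wherever $k\in S^*$. The bound $\|\nabla^2\sm^\beta\|_{\rm op}\le(6+4\log N)\beta$ of \cite[Lemma~A.1]{WCAS} gives $\|\wh a_k-a_k\|_2\lesssim\beta_nr_n$. If $\wh\alpha$ is not of plug-in form, define $1/\wh p_k$ as the projection of $\wh\alpha_k(k,\cdot)/\max\{\wh a_k,1/N\}$ onto $[1,1/\eta]$. In either case Condition 1 holds, and wherever $k\in S^*$,
\[
\Big|\frac1{\wh p_k}-\frac1{p^*_k}\Big|\le N\big|\wh\alpha_k(k,\cdot)-\alpha^{\beta_n}_k(k,\cdot)\big|+\frac N\eta|\wh a_k-a_k|.
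\]
The $L^2$ norm of the right side is $O(s_n+\beta_nr_n)$. This is $o_\P(1)$ by \eqref{eq:softmax} and $\beta_n=O(\sqrt n)$, which gives the consistency in Condition 2. The Cauchy--Schwarz inequality also gives
\[
\E_X[|b_k|\1\{\Delta_k=0\}]\lesssim r_ns_n+\beta_nr_n^2=o_\P(n^{-1/2}).
\]
For the rest of $B_n$, split according to whether $|b_k|\le1/\beta_n$ and use $\|b_k\|_2\lesssim r_n$:
\[
\E_X[|b_k|\1\{0<\Delta_k<2|b_k|\}]\le\beta_n^{-1}m(2/\beta_n)+\beta_n\|b_k\|_2^2=o_\P(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
Here $m(t)\le t$, $\|e_{\wh Q}\|_\infty=r_n$ and $B_n=0$. The first claim follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}.

Let $\ell$ be the logistic function. Then $\sm^\beta(0,u)=u\ell(\beta u)$, and its two partial derivatives are $1-a(\beta u)$ and $a(\beta u)$, where $a(v):=\ell(v)+v\ell'(v)$. Write $\wh V^{\sm}_{\beta_n}-V^*-\P_n\rho_V=\P_nh_n$, where $h_n$ is the softmax score minus $\rho_V+V^*$. The functions $h_n$ are non-random and uniformly bounded.

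Suppose $\sqrt n\,\P_nh_n=o_\P(1)$. Then $\Var[h_n]\to0$, since otherwise the Lindeberg theorem gives nondegenerate normal fluctuations along a subsequence. Consequently $\sqrt n\,\E h_n\to0$ as well.

On $\{X\le0,A=1\}$ we have $h_n=r_n\ell(\beta_nr_n)+\{1-2a(\beta_nr_n)\}Y$, and $Y$ is a fair sign. Hence $\Var[h_n]\ge\{2a(\beta_nr_n)-1\}^2/4$. Since $a(v)\ge\ell(v)$ for $v\ge0$, this forces $\beta_nr_n\to0$. Conditioning on $X$ then gives
\[
-\E h_n=\tfrac12\beta_nr_n^2\ell'(\beta_nr_n)+\int_0^{1/2}u\,\ell(-\beta_nu)\,du\gtrsim\beta_nr_n^2+\min\{1,\beta_n^{-2}\}\ge r_n^{4/3}\ge n^{-1/2},
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
The scores are bounded. By Sauer's lemma, Assumption~\ref{ass:library}(b) holds with $M_n=(n+1)^{Nv_n}+LnN$. Thus $\log M_n=o(\lambda_n^2)$ and $\gamma_n\to0$. Taking $t=\kappa_n^{2/(2+\delta)}$ gives $\Lambda(\kappa_n)\lesssim(\lambda_n^2/n)^{(1+\delta)/(2+\delta)}=o(n^{-1/2})$. If $S^*\in\cS$, then $\mathcal A_n=0$. Under Condition 3, Lemma~\ref{lem:path} gives $\mathcal A_n=o_\P(n^{-1/2})$. The remaining conditions of Corollary~\ref{cor:general} were checked in the proof of Theorem~\ref{thm:main}.
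\end{proof}

\section{Proofs from Section~\ref{sec:irregular}}\label{app:irregular}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Condition on the auxiliary data. For every rule $S$,
\[
\wh V(S)-\wh V(S^*)+R_n(S)=\P_n\langle\pi^S-\pi^{S^*},b\rangle+\Xi(S).
\]
Put $b^\circ:=\sum_k|b_k|\1\{2|b_k|>\Delta_k\}$. Then $\E_Xb^\circ=B_n$ and $|b_k|\le\Delta_k/2+b^\circ$ for all $k$. The first term on the right is therefore at most $R_n(S)/2+2\P_nb^\circ$ in absolute value. On the event of Lemma~\ref{lem:noise}, inequality \eqref{eq:sandwich} holds with $\nu=2\P_nb^\circ+\kappa e^{-\lambda}$.

On that event, Lemma~\ref{lem:select} bounds the left side of the theorem by $\Upsilon:=\inf_{S^\circ,t}(10J+8KH)$. For fixed $S^\circ$ and $t$, we have $\E R_n(S^\circ)\le R(S^\circ)$, $\E d(S^\circ)\le D(S^\circ)$ and $\E m_n(2t)=m(2t)$. Hence
\[
\E\Upsilon\le10(\mathcal A_n+2B_n+\kappa e^{-\lambda})+8K\Lambda(\kappa).
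\]
Markov's inequality and $K\ge2$ complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Since $\lambda_ne^{-\lambda_n}\to0$, Theorem~\ref{thm:oracle} gives $\wh V_n=\P_n\wh\Gamma_{S^*}+o_\P(n^{-1/2})$ and $d(\wh S)=o_\P(1)$. Given the auxiliary data, $\P_n(\wh\Gamma_{S^*}-\Psi^*)$ has mean at most $B_n$ in absolute value and variance at most $\|\wh\Gamma_{S^*}-\Psi^*\|_2^2/n$. Chebyshev's inequality yields the expansion.

For the second claim, $\P_n(\wh\Gamma_{S^*}-\Psi^*)^2=o_\P(1)$ by the conditional Markov inequality. For every $C>0$,
\[
\P_n(\wh\Gamma_{\wh S}-\wh\Gamma_{S^*})^2\le4C^2d(\wh S)^2+4\P_nF^2\1\{F>C\}.
\]
Letting $n\to\infty$ and then $C\to\infty$ shows that the left side is $o_\P(1)$. The empirical standard deviations of $\wh\Gamma_{\wh S}$ and $\Psi^*$ thus differ by $o_\P(1)$. Uniform integrability of $(\Psi^*)^2$ gives both the weak law for its empirical variance and the Lindeberg condition. Slutsky's lemma concludes.
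\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
Conditioning on $W$ gives $b_k=\E_Z[(\zeta^*_k-\wh\zeta_k)^\top(\wh g_k-g^*_k)\mid X]$, so $B_n=o_\P(n^{-1/2})$ by the Cauchy--Schwarz inequality. Boundedness of $\zeta^*_k$ implies that $\psi_k(\cdot\,;\wh g_k)$ is bounded and within $O(\|\wh g_k-g^*_k\|_2)$ of $\psi_k$ in $L^2$. Hence the scores are bounded, Assumption~\ref{ass:library}(a) holds, and $\|\wh\Gamma_{S^*}-\Psi^*\|_2=o_\P(1)$. Lemma~\ref{lem:path} gives $\mathcal A_n=o_\P(n^{-1/2})$.
\end{proof}

\section{Proofs from Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
(i) We have $\lambda_n\to\infty$, with the convention $0^{-1/4}=\infty$. Fix $P\in\cP(\cM)$ and take $t=\lambda_n^3/\sqrt n\le n^{-1/4}$. For large $n$,
\[
\sqrt n\Lambda(\kappa_n)\le\lambda_n^3\,\bar\omega(2n^{-1/4})+1/\lambda_n\le2/\lambda_n.
\]
So Condition 4 holds, and Theorem~\ref{thm:main} applies.

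(ii) Laws whose margin function is zero near the origin belong to $\cP(\cM)$, so (ii) implies the necessity of an envelope. We prove (ii) in three steps.

\emph{Step 1: a family of laws.} Fix distinct points $x_1,x_2,\dots$ of $\mathcal X$. For $\theta\in[-1/4,1/4]^{\mathbb N}$, let $P_\theta$ put mass $2^{-j}$ on $X=x_j$, draw $A$ uniformly and independently of $X$, and draw $Y\in\{-1,1\}$ with
\[
Q^*_1(x_j)=\theta_j,\qquad Q^*_2(x_j)=-\theta_j,\qquad Q^*_k(x_j)=-1/2\quad(k\ge3).
\]
Set the regression to zero off these points. The optimal value and, for $t<1/2$, the margin function are
\[
V(\theta)=\sum_j2^{-j}|\theta_j|,\qquad m_\theta(t)=\sum_j2^{-j}\1\{0<2|\theta_j|\le t\}.
\]
Let $T_n[\theta']$ denote the procedure supplied with the true propensity and the regression of $P_{\theta'}$. If $\|\theta'_n-\theta\|_\infty\le C/\sqrt n$, these fits are admissible at $P_\theta$. Indeed $B_n=0$, and the choice $t=2C/\sqrt n$ bounds $\Omega$ by $t\,m_\theta(2t)=o(n^{-1/2})$. By hypothesis, $T_n$ succeeds at each finitely supported $\theta$, with some influence function $\rho_\theta$.

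\emph{Step 2: failure at one scale.} Put $n_0=u_0=1$, and let $\mathsf e_j$ be the $j$th unit vector. We construct integers $n_j>n_{j-1}$ and numbers $0<u_j<\min\{u_{j-1},n_{j-1}^{-2},1/4\}$ inductively. Let $\Theta_{j-1}$ be the finite set of $\theta$ with $\theta_i\in\{0,\pm u_i\}$ for $i<j$ and $\theta_i=0$ for $i\ge j$. We require that each $\theta\in\Theta_{j-1}$ has a sign $s_j(\theta)$ for which $\theta^+:=\theta+s_j(\theta)u_j\mathsf e_j$ satisfies
\begin{equation}\label{eq:bad}
P_{\theta^+}^{n_j}\Big(\sqrt{n_j}\,\{T_{n_j}[\theta^+]-V(\theta^+)\}<-j\Big)\ge\tfrac12.
\end{equation}
For $\theta\in\Theta_{j-1}$, we have $dP_{\theta+v\mathsf e_j}/dP_\theta=1+vg$, where $g:=\1\{X=x_j\}(\1\{A=1\}-\1\{A=2\})Y$. Choose $s=s_j(\theta)\in\{-1,1\}$ with $s\,\E_\theta[\rho_\theta g]\le0$. For $h>0$, put $\theta'_n:=\theta+sh\,\mathsf e_j/\sqrt n$. Under $P_\theta$, Step 1 and a Taylor expansion give
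\begin{align*}
\sqrt n\{T_n[\theta'_n]-V(\theta)\}&=\sqrt n\,\P_n\rho_\theta+o_\P(1),\\
\log(dP^n_{\theta'_n}/dP^n_\theta)&=sh\sqrt n\,\P_ng-\tfrac12h^2\E_\theta g^2+o_\P(1).
\end{align*}
By Le Cam's third lemma \cite[Example~6.7]{vdV}, passing to $P_{\theta'_n}$ shifts the normal limit of the first quantity by its limiting covariance with the second. Since $V(\theta'_n)=V(\theta)+2^{-j}h/\sqrt n$, under $P_{\theta'_n}$ we obtain
\[
\sqrt n\{T_n[\theta'_n]-V(\theta'_n)\}\Rightarrow\mathcal N\big(sh\,\E_\theta[\rho_\theta g]-2^{-j}h,\ \E_\theta\rho_\theta^2\big).
\]
The mean is at most $-2^{-j}h$, and the variance does not depend on $h$. Choose $h$ so that this limit puts mass above $1/2$ on $(-\infty,-j)$ for each of the finitely many $\theta\in\Theta_{j-1}$. All requirements then hold for $n_j$ large enough and $u_j:=h/\sqrt{n_j}$.

\emph{Step 3: failure at a fixed law.} Define a gauge by $\bar\omega(t):=2^{1-j}$ on $(2u_{j+1},2u_j]$ for $j\ge1$, and $\bar\omega(t):=1$ for $t>2u_1$. It is not an envelope, so some $\omega\in\cM$ exceeds it at arbitrarily small $t$. By monotonicity, the set $\mathcal J:=\{j:\omega(2u_j)>2^{1-j}\}$ is infinite.

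Write $\theta^{(j)}$ for a sequence $\theta$ with all coordinates after the $j$th set to zero. Define $\theta$ recursively by $\theta_j:=s_j(\theta^{(j-1)})u_j$ for $j\in\mathcal J$, and $\theta_j:=0$ otherwise. For $0<t<1/2$, let $j_0$ be the least $j\in\mathcal J$ with $2u_j\le t$. Then
\[
m_\theta(t)\le2^{1-j_0}<\omega(2u_{j_0})\le\omega(t),
\]
so $P_\theta\in\cP(\cM)$.

Supply the fit $\theta^{(j)}$ when $n=n_j$, and the exact fit $\theta$ at all other $n$. Since $\|\theta^{(j)}-\theta\|_\infty\le n_j^{-2}$, these fits have the stated accuracy and are admissible. The total variation distance between $P_\theta^{n_j}$ and $P_{\theta^{(j)}}^{n_j}$ is at most $1/n_j$, and $V(\theta)\ge V(\theta^{(j)})$. For every $j\in\mathcal J$, inequality \eqref{eq:bad} therefore gives
\[
P_\theta^{n_j}\Big(\sqrt{n_j}\,\{T_{n_j}[\theta^{(j)}]-V(\theta)\}<-j\Big)\ge\tfrac12-\tfrac1{n_j}.
\]
As $\mathcal J$ is infinite, the normalized error is not bounded in probability.
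\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $t_0:=\inf\{t>0:m(2t)\ge(r/t)^q\}$, so that $r\le t_0\le1/8$. By right continuity, $m(2t_0)\ge(r/t_0)^q$. Letting $t\uparrow t_0$ in the definition of $\Omega_q$ gives $\Omega_q(r)\le2r^qt_0^{1-q}$.

Since $P_X$ is atomless, there is a set $E\subset\{\Delta\le2t_0\}$ of mass $\mu:=(r/(4t_0))^q$. Partition it into $2M$ cells of equal mass, grouped in $M$ pairs. For $x\in E$, let $k(x)$ be the first treatment whose gap equals $\Delta(x)$. Given $s\in\{-1,1\}^M$, define $P_s$ by adding $4t_0s_j$ to $Q^*_{k(x)}(x)$ on the first cell of pair $j$, and subtracting it on the second cell. The new regression lies in $[-1,1]$, and the perturbation has $L^q$ norm $4t_0\mu^{1/q}=r$.

Where the perturbation is negative, the maximum is unchanged and a positive gap grows. Where it is positive, $k(x)$ becomes the unique maximizer. There, both the gain in the maximum and the new smallest gap equal $4t_0-\Delta\ge2t_0\ge\Delta$. Hence $m_{P_s}\le m_P$, so $P_s\in\mathcal U(r)$. Moreover,
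\[
V^*(P_s)-V^*(P)\ge t_0\mu=4^{-q}r^qt_0^{1-q}\ge\tfrac12\,4^{-q}\Omega_q(r).
\]

Now draw $s$ uniformly and condition on $(X_i,A_i)_{i\le n}$. With probability at least $1-n^2/M$, no pair of cells contains two observations. On that event, the perturbed observations involve independent signs. Each outcome likelihood is affine in its sign, so averaging over $s$ gives exactly the conditional law of the outcomes under $P$. Thus $\max_sP_s^n(\mathcal E)\ge P^n(\mathcal E)-n^2/M$. Let $M\to\infty$.
\end{proof}

\end{document}
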